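# On the likelihood that Newton iterates stop at multipliers satisfying second-order sufficiency conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** For degenerate equality constraints, Newton's method for the Lagrange system is considered unlikely to approach multipliers satisfying the second-order sufficient condition (SOSC). We study how unlikely this is for runs stopped at a tolerance $\tau$. Suppose that the data are $C^4$, the constraint Jacobian has corank one, and a multiplier satisfying SOSC is the midpoint of two critical multipliers. Such a multiplier exists whenever those satisfying SOSC form a nonempty bounded segment. We prove that the starting points whose runs stop near it have measure at least $\exp(-C\sqrt{\log(1/\tau)})$, which decays more slowly than every power of $\tau$. For the midpoint of the segment, when its endpoints are simple and a third critical multiplier exists, we find the exact order of this measure within a suitable open set. When the objective and a single constraint are quadratic forms, we prove an upper bound of the same form for runs that stay near a multiplier satisfying SOSC, and a power bound if that multiplier is not a midpoint. Finally, for a Gaussian model with any fixed number of constraints and zero initial multiplier, the method attains every polynomially small tolerance without leaving the region of SOSC, with probability tending to one as the dimension grows.

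**Keywords** Degenerate constraints · Critical multipliers · Second-order sufficient condition · Newton method · Stopping tolerance

**Mathematics Subject Classification** 90C30 · 90C55 · 65K05

## 1 Introduction

Let $f:\mathbf R^n\to\mathbf R$ and $F:\mathbf R^n\to\mathbf R^l$ be of class $C^4$, and let $\bar x=0$ be a stationary point of the problem

$$\text{minimize } f(x)\ \text{ subject to } F(x)=0. \tag{1}$$

Write $L(x,\lambda)=f(x)+\langle\lambda,F(x)\rangle$ and $\Phi=(\partial L/\partial x,F)$. We study Newton's method for the Lagrange system $\Phi=0$, that is, SQP with unit steps:

$$(x^{k+1},\lambda^{k+1})=(x^k,\lambda^k)-\Phi'(x^k,\lambda^k)^{-1}\Phi(x^k,\lambda^k). \tag{2}$$

The multipliers associated with $\bar x$ form an affine set $\Lambda$, whose dimension $l-\operatorname{rank}F'(0)$ is called the corank. Let $H(\lambda)=\frac{\partial^2L}{\partial x^2}(0,\lambda)$, and let $\hat H(\lambda)$ be the restriction of this quadratic form to $\ker F'(0)$. A multiplier $\lambda\in\Lambda$ satisfies the second-order sufficient condition (SOSC) if $\hat H(\lambda)$ is positive definite. It is *critical* if $\hat H(\lambda)$ is singular, and we call a critical multiplier *simple* if $\dim\ker\hat H(\lambda)=1$.

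Following an observation in [3], Izmailov and Solodov [5] argued that in the degenerate case the dual iterates are attracted to critical multipliers, and that convergence to a multiplier satisfying SOSC is very unlikely. They also showed that if the latter does occur, the primal rate is superlinear. Further examples and other methods are treated in [6, 7]; see also the survey [8]. Local convergence to critical multipliers was proved for fully quadratic problems in [9, 11], and attraction to critical solutions of general equations in [4].

These results concern limits of infinite sequences. A computation ends when the residual falls below a tolerance, which was $10^{-10}$ in the experiments of [5]. The natural quantitative form of the conclusion of [5] would therefore bound, in terms of the tolerance, the probability of stopping near a multiplier satisfying SOSC. We know of no earlier results of this kind. Our purpose is to determine how strong such a bound can be.

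**Definition 1** A *run with tolerance* $\tau$ is the process (2), stopped at the first $k$ with $\|\Phi(x^k,\lambda^k)\|\le\tau$. For an open set $U\subset\mathbf R^n\times\mathbf R^l$, let $S(U,\tau)$ be the set of starting points whose runs are well defined, stop, and have all their iterates in $U$.

Throughout, $\tau>0$ is sufficiently small and

$$T=\log_2(1/\tau).$$

Lebesgue measure is denoted by mes. The letters $c,C$ denote positive constants independent of $\tau$, and $a\asymp b$ means $cb\le a\le Cb$.

*Example 1* Let $f(x)=\frac12(x_1^2+x_2^2)$ and $F(x)=\frac12(x_1^2-x_2^2)$. Up to scaling and a shift of the multiplier, this is [5, Example 3]. The critical multipliers are $\pm1$, and SOSC holds between them. It was observed in [5] that special starting points lead to the midpoint $0$, and that after a small perturbation the iterates visit the midpoint and then leave it.

Fix a typical $x^0$ and draw $\lambda^0$ uniformly from $(-1,1)$. By Proposition 1 below, the dual sequence converges to a critical multiplier with probability one. Yet the probability that the run stops with $|\lambda^k|\le1/2$ is of exact order

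$$2^{-\sqrt{2\log_2(1/\tau)}}.$$

Tightening $\tau$ from $10^{-10}$ to $10^{-16}$ divides this expression by less than five.

The reason is as follows. A dual perturbation of size $2^{-N}$ only doubles at each step, so the visit to the midpoint lasts about $N$ steps. Meanwhile the primal error is multiplied by factors of order $2^{-N},2^{-N+1},\dots$, whose product is about $2^{-N^2/2}$.

We show that this mechanism is present in every problem of corank one whose multipliers satisfying SOSC form a nonempty bounded segment (Theorems 2 and 3). For none of these problems can the conclusion of [5] be strengthened to a bound $O(\tau^c)$. Theorem 1 shows that the exponent $\sqrt T$ in our lower bounds has the best possible order.

The role of midpoints has a classical counterpart. Parlett and Kahan showed that the exceptional sequences of the symmetric Rayleigh quotient iteration approach the mean of two eigenvalues, while alternating between the bisectors of two eigenvectors; see [10, Theorem 4.9.1] and [2]. The same geometry appears below. The proof of Theorem 3 also borrows the standard invariant-cone argument of stable manifold theory. That argument has to be carried out directly, because the effect of higher-order terms on the direction of the next iterate is singular where the dual step vanishes.

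Section 2 treats completely degenerate quadratic problems, and Sect. 3 general problems of corank one. Random problems with several constraints are considered in Sect. 4, and a problem with inequality constraints in Sect. 5. Section 6 describes what remains open.

## 2 The case of quadratic forms

Let $f(x)=\frac12\langle Ax,x\rangle$ and $F_i(x)=\frac12\langle B_ix,x\rangle$ with symmetric matrices, and put $B(\eta)=\sum_i\eta_iB_i$. Then $H(\lambda)=A+B(\lambda)$. The Newton step from $(x,\lambda)$ to $(x^+,\lambda+\eta)$ is determined by $H(\lambda)x^+=-B(\eta)x$ and $\langle B_ix,x^+\rangle=F_i(x)$. Thus

$$\eta=-\mathcal G^{-1}F(x),\qquad x^+=-H(\lambda)^{-1}B(\eta)x,\qquad \mathcal G_{ij}=\langle H(\lambda)^{-1}B_ix,B_jx\rangle, \tag{3}$$

and the step is well defined whenever $H(\lambda)$ and $\mathcal G$ are nonsingular. In the rest of this section $l=1$ and $B=B_1\ne0$, and scalar iterates carry subscripts.

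**Theorem 1** *In this setting, let $\bar\lambda$ satisfy SOSC.*

(a) *For every $\varepsilon>0$ and every sufficiently small neighborhood $U$ of $(0,\bar\lambda)$,*
$$\operatorname{mes}S(U,\tau)\le C\,2^{-(\sqrt2-\varepsilon)\sqrt T}.$$

(b) *If $\bar\lambda$ is not the midpoint of two critical multipliers, then $\operatorname{mes}S(U,\tau)\le C\tau^c$ for every sufficiently small neighborhood $U$ of $(0,\bar\lambda)$.*

Together with Theorem 2 below, this gives a dichotomy for these problems. For small $U$, one has $-\log\operatorname{mes}S(U,\tau)\asymp\sqrt T$ if $\bar\lambda$ is a midpoint, and a power bound otherwise. Theorem 3 will show that $\sqrt2$ cannot be replaced by a larger constant valid for all problems.

The proof uses a sublevel estimate of the Cartan–Pólya type.

**Lemma 1** *For $p_1,\dots,p_m\in\mathbf C$ and $h>0$, the set of real $s$ with $\prod_k|s-p_k|\le h^m$ has measure at most $2eh$.*

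*Proof* Suppose that this compact set has measure $d>0$. The integral of $\ln|s-p_k|$ over it is at least $\int_{-d/2}^{d/2}\ln|s|\,ds=d\ln(d/2e)$. Summing over $k$ gives $md\ln(d/2e)\le md\ln h$. □

*Proof (of Theorem 1)* After a linear change of $x$ and an affine change of $\lambda$, we may assume that $\bar\lambda=0$, $A=I$ and $B=\operatorname{diag}(b_i)$, with $\max_i|b_i|=|b_1|=1$. Fix $a\in(0,1)$. Let $U\subset\{\|x\|\le1,\ |\lambda|\le\delta\}$, where $\delta\le1/2$ is small. On $U$ we have $\|\Phi\|\ge c\|x\|$.

By Lemma 1 applied in the variable $x_1$, the points of the unit ball with $|x_1\langle Bx,x\rangle|\le\tau^{1-a}$ have measure $O(\tau^{(1-a)/3})$. We discard them and fix any other $x^0$ in the ball.

By (3), the dual iterates of a run satisfy $\lambda_{k+1}=\lambda_k+\eta_k$, where

$$\eta_k=-\frac{\sum_ib_iw_{ik}}{2\sum_ib_i^2w_{ik}/(1+\lambda_kb_i)},\qquad w_{ik}=(x_i^0)^2\prod_{j<k}\frac{b_i^2}{(1+\lambda_jb_i)^2}. \tag{4}$$

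We use (4) to define $\lambda_{k+1}$ as a function of $\lambda_0$ on the set $J_k=\{\lambda_0:|\lambda_j|\le\delta\text{ for }j\le k\}$, whether or not the run has stopped.

Let $\pi$ be the probability vector with $\pi_i$ proportional to $b_i^2w_{ik}/(1+\lambda_kb_i)$. Differentiating (4), with $\lambda_0,\dots,\lambda_k$ regarded as independent variables, gives

$$\frac{\partial\eta_k}{\partial\lambda_j}=\sum_i\pi_i\frac{1+(\lambda_k+2\eta_k)b_i}{1+\lambda_jb_i}\quad(j<k),\qquad \frac{\partial\eta_k}{\partial\lambda_k}=\eta_k\sum_i\frac{\pi_ib_i}{1+\lambda_kb_i}.$$

On $J_{k+1}$ we have $|\eta_k|\le2\delta$, so these derivatives equal $1+O(\delta)$ and $O(\delta)$, respectively, with absolute constants. Let a prime denote the total derivative with respect to $\lambda_0$, and put $s_k=\lambda_0'+\dots+\lambda_k'$. Induction shows that on $J_{k+1}$

$$\lambda_{k+1}'=(1+O(\delta))s_k>0,\qquad s_{k+1}=(2+O(\delta))s_k,$$

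and that $\eta_k'=(1+O(\delta))s_{k-1}$ if $k\ge1$.

Each $J_k$ is a closed interval or is empty. Indeed, if $J_k$ is an interval, then $\lambda_{k+1}$ is smooth on it and has a positive derivative whenever its value lies in $[-\delta,\delta]$. Hence it cannot return to $[-\delta,\delta]$ after leaving it.

For $\delta$ small enough, we obtain $\eta_k'\ge2^{a(k-1)-1}$ on $J_N$ for $1\le k<N$. Letting $p_k$ minimize $|\eta_k|$ over $J_N$, we get

$$|\eta_k|\ge2^{a(k-1)-1}|\lambda_0-p_k|\quad\text{on }J_N. \tag{5}$$

Suppose that a run stays in $U$ and stops at step $N$, so that $\lambda_0\in J_N$. Since $|x_1^0|>\tau^{1-a}$, we have $N\ge1$. From (3) and $|\eta_0|\ge|\langle Bx^0,x^0\rangle|/4$ it follows that

$$C\tau\ge|x_1^N|\ge2^{-N-2}\tau^{1-a}\prod_{k=1}^{N-1}|\eta_k|.$$

In particular, $m=N-1\ge1$ for small $\tau$. By (5) and Lemma 1, the values of $\lambda_0$ in question have measure at most

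$$C\,2^{-a(T/m+m/2)}, \tag{6}$$

with $C$ independent of $m$ and $x^0$. Since $T/m+m/2\ge a\sqrt{2T}+(1-a)m/2$, the sum of (6) over $m$ is $O(2^{-a^2\sqrt{2T}})$. Integrating over $x^0$ and taking $a$ close to $1$ proves (a).

For (b), we claim that if $\delta$ is small, then $J_n=\emptyset$ for every $x^0$ with $x_1^0\ne0$. Otherwise, take a sequence of counterexamples with $\delta\to0$. Let $\bar\pi$ be an accumulation point of the probability vectors proportional to $(b_ix_i^0)^2$. Passing to the limit in (4) yields

$$\sum_{i:\,b_i\ne0}b_i^{2k-1}\bar\pi_i=0,\qquad k=0,\dots,n-1.$$

The Vandermonde matrix of the distinct nonzero numbers $b_i^2$ is nonsingular. Hence, for each $\beta>0$, the sets $\{i:b_i=\beta\}$ and $\{i:b_i=-\beta\}$ have equal $\bar\pi$-mass. This mass is positive for some $\beta$. Then both $1/\beta$ and $-1/\beta$ are critical multipliers, contrary to the assumption.

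Thus only the terms (6) with $m<n$ occur, and their sum is $O(\tau^{a/n})$. This proves (b). □

Theorem 1 counts only the runs that remain in $U$. In Example 1 this restriction is not needed.

**Proposition 1** *In Example 1, fix $\delta\in(0,1)$ and $x^0$ with $x_1^0x_2^0\ne0$ and $F(x^0)\ne0$. For all but one $\lambda_0\in(-1,1)$, the sequence (2) converges to $(0,1)$ or to $(0,-1)$. If $\lambda_0$ is uniformly distributed on $(-1,1)$, the probability that the run stops with $|\lambda_k|\le\delta$ is $\asymp2^{-\sqrt{2T}}$.*

*Proof* Write $x^k=r_k(e^{-t_k},\pm e^{t_k})$, so that $t_0\ne0$. Formula (3) becomes

$$\eta_k=\tfrac12\bigl(\tanh(2t_k+\operatorname{artanh}\lambda_k)-\lambda_k\bigr),\quad t_{k+1}=t_k+\operatorname{artanh}\lambda_k,\quad r_{k+1}=\frac{-r_k\eta_k}{\sqrt{1-\lambda_k^2}}. \tag{7}$$

The dual iterates stay in $(-1,1)$, and $\eta_k$ has the sign of $t_k$. Put $\Delta=t_1=t_0+\operatorname{artanh}\lambda_0$. Then

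$$\lambda_1=\frac{\sinh2\Delta}{\cosh2\Delta+\cosh2t_0}.$$

The exceptional value of $\lambda_0$ is the one with $\Delta=0$. By symmetry it suffices to consider $\Delta>0$. Then $t_k$ and $\lambda_k$ are positive and increasing for $k\ge1$, so (7) gives $t_k\to\infty$ and $\lambda_k\to1$. Also $|x_1^k|<|x_2^k|$ and $|x_2^{k+1}/x_2^k|=\eta_k/(1-\lambda_k)<1/2$, so $x^k\to0$.

For small $\tau$ the run does not stop at $k=0$. The event in question therefore requires $\lambda_1\le\delta$, which bounds $\Delta$ and gives $|r_1|\asymp1$. Let $K$ be the last index with $\lambda_K\le\delta$.

For $1\le k\le K$ we have $\eta_k\asymp\min\{t_k,1\}$, and $\sum_{k\ge1}\eta_k\le1$. Thus only boundedly many of these $t_k$ exceed $1$. Their increments are bounded, so they are themselves bounded, and $\eta_k\asymp t_k$.

Put $u_k=t_k+\lambda_k$. Then $u_1\asymp\Delta$, and for $1\le k\le K$

$$t_{k+1}\asymp u_k,\qquad u_k\le u_{k+1}=2u_k+O(u_k^3).$$

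The first relation implies that $\sum_{k=1}^Ku_k$ is bounded. The second then gives $u_k\asymp2^k\Delta$ for $1\le k\le K+1$. With $N=\log_2(1/\Delta)$, we obtain $K=N+O(1)$ and

$$\log_2|r_k|=\sum_{j=1}^{k-1}(j-N)+O(k),\qquad1\le k\le K.$$

These $r_k$ are bounded, so $\|\Phi(x^k,\lambda_k)\|\asymp|r_k|$. The smallest of these residuals is $2^{-N^2/2+O(|N|+1)}$. Hence the event occurs if $N\ge\sqrt{2T}+C$ and fails if $N\le\sqrt{2T}-C$. Since $\lambda_0\mapsto\Delta$ is a diffeomorphism, the assertion follows. □

## 3 The general case of corank one

We return to arbitrary $f,F\in C^4$ and assume that $\operatorname{rank}F'(0)=l-1$. Then $\Lambda$ is a line, with some direction vector $\hat\eta$. The multipliers satisfying SOSC form an open interval in $\Lambda$, whose finite endpoints are critical. If this interval is nonempty, it is bounded exactly when the form $\langle\hat\eta,F''(0)[\xi,\xi]\rangle$ is indefinite on $\ker F'(0)$.

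**Theorem 2** *Let the corank be one, and let $\bar\lambda$ satisfy SOSC and be the midpoint of two critical multipliers. Then for every neighborhood $U$ of $(0,\bar\lambda)$ and all sufficiently small $\tau$,*
$$\operatorname{mes}S(U,\tau)\ge2^{-C\sqrt T}.$$

The proof of Theorem 2 uses starting points that approach the solution as $\tau\to0$, and its constant depends on the dimension. The next result removes both features under a nondegeneracy assumption.

**Theorem 3** *Let the corank be one. Suppose that the multipliers satisfying SOSC form a bounded segment with midpoint $\bar\lambda$ and simple endpoints $\bar\lambda\pm\hat\eta$. Suppose also that another critical multiplier exists, and let $\omega\|\hat\eta\|$, $\omega>1$, be the distance from $\bar\lambda$ to the nearest such multiplier. Put*

$$\kappa=\sqrt{2+\frac1{\log_2\omega}}.$$

*Then there are arbitrarily small neighborhoods $U$ of $(0,\bar\lambda)$ with the following properties.*

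(a) *There is a nonempty open set $W\subset U$, independent of $\tau$ and bounded away from $\{x=0\}$, such that*
$$\operatorname{mes}\bigl(W\cap S(U,\tau)\bigr)\asymp2^{-\kappa\sqrt T}.$$

(b) *The boundary of $W$ contains a continuous hypersurface of starting points for which the sequence (2) is infinite, converges to $(0,\bar\lambda)$, and satisfies $\|x^{k+1}\|/\|x^k\|\asymp\omega^{-2k}$.*

For instance, Theorem 3 applies to $f(x)=\frac12\|x\|^2$ and $F(x)=\frac12(x_1^2-x_2^2+x_3^2/\omega)$ on $\mathbf R^3$. Letting $\omega\to\infty$ shows that the constant $\sqrt2$ in Theorem 1 is optimal.

Assertion (b) limits two results of [5]. First, it gives $\|x^k\|=\omega^{-k^2+O(k)}$, so the superlinear rate in [5, Proposition 2] cannot be improved to any order greater than one. Second, the primal directions will be seen to alternate between two different lines. In the quadratic instance above, the scalar $\mathcal G$ from (3) is positive on both lines away from the origin. Hence the requirement in [5, Proposition 1, (A3)] that consecutive directions align cannot be dropped.

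We first reduce the problem to a single constraint. In both theorems, scale $\hat\eta$ so that the two given critical multipliers are $\bar\lambda\pm\hat\eta$. Write $\lambda=\bar\lambda+\nu+\mu\hat\eta$ with $\nu\perp\hat\eta$, and put $z=(x,\nu)$. Then

$$L(x,\lambda)=\ell(z)+\mu h(z),\qquad \ell(z)=L(x,\bar\lambda+\nu),\quad h(z)=\langle\hat\eta,F(x)\rangle.$$

Here $\ell'(0)=0$, $h(0)=0$ and $h'(0)=0$. By affine invariance, (2) is Newton's method for the gradient of $\ell+\mu h$.

Let $A=\ell''(0)$ and $B=h''(0)$. Regarding $F'(0)$ as a surjection onto $\hat\eta^\perp$, we have

$$A+\mu B=\begin{pmatrix}H(\bar\lambda+\mu\hat\eta)&F'(0)^{\mathsf T}\\F'(0)&0\end{pmatrix}.$$

The determinant of this matrix is a nonzero constant multiple of $\det\hat H(\bar\lambda+\mu\hat\eta)$, and taking the $x$-component identifies the kernels of the two matrices. Since $\hat H(\bar\lambda)$ is positive definite, $A$ is nonsingular, and the nonzero eigenvalues of

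$$M=A^{-1}B$$

are real and semisimple. They are the numbers $-1/\mu$ for which $\bar\lambda+\mu\hat\eta$ is critical. A corresponding eigenvector $a$, with $x$-component $\xi\in\ker F'(0)$, satisfies $\langle Aa,a\rangle=\langle H(\bar\lambda)\xi,\xi\rangle>0$.

Choose $a_\pm$ with $Ma_\pm=\pm a_\pm$ and $\langle Aa_\pm,a_\pm\rangle=1$. The operator $M$ is self-adjoint with respect to the form $A$. Therefore $a_+$ and $a_-$ are $A$-orthogonal, and their $A$-orthogonal complement $Y$ is invariant under $M$. We use the coordinates

$$z=r\chi,\qquad\chi=e^{-t}a_++\sigma e^ta_-+y,\qquad u=t+\mu,\qquad w=(t,u,y),$$

where $r\ne0$, $\sigma=\pm1$ and $y\in Y$. The vectors $a_+\pm a_-$ have nonzero $x$-components, and $A$ is nonsingular. Hence, for small $(r,w)$,

$$\|\Phi(x,\lambda)\|\asymp\|z\|\asymp\|x\|\asymp|r|. \tag{8}$$

Put $Q(y)=\frac14\langle By,y\rangle$. We have $\langle B\chi,\chi\rangle=-2\sinh2t+4Q(y)$ and

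$$\langle B\chi,(I+\mu M)^{-1}M\chi\rangle=\frac{e^{-2t}}{1+\mu}+\frac{e^{2t}}{1-\mu}+O(\|y\|^2)=2+O(\|w\|^2).$$

The dual step for the quadratic part of the problem is therefore

$$g(w)=-\frac{\langle B\chi,\chi\rangle}{2\langle B\chi,(I+\mu M)^{-1}M\chi\rangle}=\Bigl(\tfrac12\sinh2t-Q(y)\Bigr)\bigl(1+O(\|w\|^2)\bigr). \tag{9}$$

**Lemma 2** *There is $c>0$ such that, if $\|w\|<c$ and $0<|r|<c|g(w)|$, the Newton step is well defined. It reverses $\sigma$, and the new coordinates $(r^+,w^+)$ are $C^1$ functions of $(r,w)$. Moreover, $w^+=G(w)+E$, where $G$ is analytic near $0$ and*

$$G(w)=\bigl(u+O(\|w\|^3),\ \ 2u-Q(y)+O(\|w\|^3),\ \ My+O(|\mu|\,\|y\|)\bigr), \tag{10}$$

$$E=O(|r/g|),\qquad\partial_rE=O(1/|g|),\qquad\partial_wE=O(|r|/g^2), \tag{11}$$

$$|r^+|\asymp|rg|,\qquad\partial_rr^+=O(|g|),\qquad\partial_wr^+=O(|r|). \tag{12}$$

*Proof* Write the new point as $(r\zeta,\mu+\eta)$. Divide the linearized stationarity equation by $r$, and the linearized constraint $h=0$ by $r^2$. By Taylor's formula with integral remainder, the coefficients and right-hand sides of the resulting system differ from those of

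$$(A+\mu B)\zeta+\eta B\chi=0,\qquad\langle B\chi,\zeta\rangle=\tfrac12\langle B\chi,\chi\rangle$$

by $r$ times $C^1$ functions of $(r,w)$. The displayed system is nonsingular for small $w$, by the computation preceding (9). Its solution is $\eta=g$, $\zeta=-g(I+\mu M)^{-1}M\chi$. The solution of the actual system thus differs from this one by $r$ times a $C^1$ function.

Now $(I+\mu M)^{-1}M\chi=(1-\mu^2)^{-1/2}\hat\chi$, where

$$\hat\chi=e^{-\hat t}a_+-\sigma e^{\hat t}a_-+\hat y,\qquad\hat t=t+\operatorname{artanh}\mu,\qquad\hat y=\sqrt{1-\mu^2}\,(I+\mu M)^{-1}My.$$

Define $G(w)=(\hat t,\hat t+\mu+g,\hat y)$. Then (10) follows from (9). For some $C^1$ functions $d,d_0$ of $(r,w)$, we have

$$z^+=-\frac{rg}{\sqrt{1-\mu^2}}\Bigl(\hat\chi+\frac rg\,d\Bigr),\qquad\mu^+=\mu+g+rd_0.$$

The $(r,t,y)$-coordinates of the vector in parentheses equal $(1,\hat t,\hat y)+\Xi(w,rd/g)$, where $\Xi$ is smooth and $\Xi(w,0)=0$. By the chain rule, both this correction and $rd_0$ satisfy the three bounds in (11). This proves (11). Finally, $r^+=-rg(1-\mu^2)^{-1/2}(1+\Xi_1)$, where $\Xi_1$ is the first component of the correction. Together with $|r|<c|g|$, this gives (12). □

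*Proof (of Theorem 2)* Let $N=\lceil2\sqrt T\rceil$ and $\varepsilon=4^{-N}$. By Lemma 2, there is $C_1\ge1$ such that $\|y^+\|\le\frac12C_1(\|y\|+|r|/\varepsilon)$ whenever the lemma applies and $g\ge\varepsilon/2$. Put $p=2+\log_4C_1$, and consider the starting points with

$$\sigma=1,\qquad0<r_0<\varepsilon^{p+1},\qquad\varepsilon<t_0<2\varepsilon<u_0<3\varepsilon,\qquad\|y_0\|<\varepsilon^p.$$

The Jacobian determinant of our coordinates has absolute value $\asymp|r|^{n+l-2}$. These points therefore have measure at least $\varepsilon^{C_2}$ for some constant $C_2$, and this is at least $2^{-C\sqrt T}$.

We claim that, for large $N$ and $k\le N$,

$$\varepsilon\le t_k\le u_k,\qquad2\varepsilon\le u_k\le3^{k+1}\varepsilon,\qquad\|y_k\|\le C_1^k\varepsilon^p,\qquad0<|r_k|\le\varepsilon^{p+1}.$$

If this holds for some $k<N$, then $\|y_k\|\le\varepsilon^2$ and $u_k\le(3/4)^N$. Hence $g(w_k)=(1+o(1))t_k$ as $N\to\infty$, uniformly in $k$, and Lemma 2 applies with $E=O(\varepsilon^2)$. It gives

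$$t_{k+1}=(1+o(1))u_k,\qquad u_{k+1}=(2+o(1))u_k,\qquad0<|r_{k+1}|\le C(3/4)^N|r_k|.$$

Together with the choice of $C_1$, this proves the claim.

For large $N$, all these iterates lie in $U$, and $|r_N|\le(C(3/4)^N)^N\le2^{-N^2/3}\le\tau^{4/3}$. By (8), the run stops no later than step $N$. □

*Proof (of Theorem 3)* The spectral radius of $M$ on $Y$ is $\theta=1/\omega$. Replacing $\hat\eta$ by $-\hat\eta$ if necessary, we find $a_0\in Y$ with $Ma_0=\theta a_0$ and $\langle Aa_0,a_0\rangle=1$. As the nonzero eigenvalues are semisimple, $Y$ has a norm in which $\|My\|\le\theta\|y\|$, and we use this norm.

Put $\rho=\theta^2$. Since $\rho(2-\rho)<1$, we can fix constants

$$\rho<\gamma<\frac1{2-\rho},\qquad1<\gamma_1<\frac\gamma\rho,\qquad\Gamma=\frac1{\gamma\rho}>1.$$

For small $\delta>0$, let $q_k=Q(\delta\theta^ka_0)=\frac14\theta\delta^2\rho^k$. Let $\Omega$ be the nonempty open set of points $z^0$ with

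$$\sigma=1,\qquad\tfrac12q_0^3<r_0<q_0^3,\qquad\gamma_1q_0<t_0<q_0/\rho,\qquad\|y_0-\delta a_0\|<\delta^2.$$

We fix $z^0\in\Omega$ and vary $\mu_0$, or equivalently $u_0$. A prime denotes the derivative with respect to $u_0$. In Steps 1 and 2, all constants are independent of $\delta$, $k$ and $z^0$, and $o(1)$ refers to $\delta\to0$.

*Step 1: nested intervals.* We construct closed intervals $[\gamma q_0,\delta]=I_0\supset I_1\supset\cdots$ with the following properties. On $I_k$, the iterates up to index $k$ are defined and are $C^1$ in $u_0$. The function $u_k$ maps $I_k$ onto $[\gamma q_k,\delta]$, and

$$\gamma_1q_k\le t_k\le\Gamma u_k,\qquad\|\theta^{-k}y_k-\delta a_0\|\le\delta^{3/2},\qquad0<|r_k|\le q_k^3, \tag{13}$$

$$u_k'>0,\qquad|t_k'|\le u_k',\qquad\|y_k'\|\le u_k',\qquad|r_k'|\le q_k^2u_k'. \tag{14}$$

These properties hold for $k=0$. Assume them up to index $k$, and let $u_0\in I_k$ and $j\le k$. Then $\|w_j\|=O(u_j+\delta\theta^j)=O(\delta)$ and $Q(y_j)=(1+o(1))q_j$. Since $\gamma_1>1$, formula (9) gives

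$$g(w_j)\asymp t_j\ge q_j. \tag{15}$$

So Lemma 2 applies, with $E=O(q_j^2)$. Because $q_j\le u_j/\gamma$, we also have $\|w_j\|^3=O(\delta u_j)$. Therefore

$$t_{j+1}=(1+o(1))u_j,\qquad u_{j+1}=(2+o(1))u_j-q_j\ge\tfrac32u_j-q_j. \tag{16}$$

Summing the last inequality over $j<k$ gives $\frac12\sum_{j<k}u_j\le u_k+\sum_jq_j$. Consequently

$$\sum_{j\le k}\bigl(u_j+\|w_j\|+q_j\bigr)=O(\delta). \tag{17}$$

By (10) and (11),

$$\theta^{-j-1}y_{j+1}-\theta^{-j}y_j=O(\delta u_j+\delta^4\theta^{3j}).$$

Summation and (17) yield $\|\theta^{-k-1}y_{k+1}-\delta a_0\|=O(\delta^2)$. By (12), $0<|r_{k+1}|=O(\delta q_k^3)$. For small $\delta$, this proves the last two conditions in (13) at index $k+1$.

Next, differentiate the step. Using (10)–(15) and $G'(w)=G'(0)+O(\|w\|)$, we obtain

$$w_{k+1}'=(u_k',\,2u_k',\,My_k')+O(\|w_k\|+q_k)\,u_k',\qquad r_{k+1}'=O(\delta q_k^2)\,u_k'. \tag{18}$$

This proves (14) at index $k+1$ on all of $I_k$. In particular, $u_{k+1}$ is increasing there.

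At the left endpoint of $I_k$, (16) gives $u_{k+1}=(2\gamma-1+o(1))q_k<\gamma q_{k+1}$, because $\gamma(2-\rho)<1$. At the right endpoint it gives $u_{k+1}>\delta$. Hence $u_{k+1}$ maps a unique closed interval $I_{k+1}\subset\operatorname{int}I_k$ onto $[\gamma q_{k+1},\delta]$. On this interval, (16) implies

$$t_{k+1}\ge(1+o(1))\frac\gamma\rho\,q_{k+1},\qquad(2+o(1))t_{k+1}=u_{k+1}+q_k\le(1+\Gamma)u_{k+1}.$$

Since $\gamma_1<\gamma/\rho$ and $\Gamma>1$, the first condition in (13) follows. The induction is complete.

*Step 2: the convergent sequences.* By (17) and (18),

$$u_k'=(1+o(1))\,2^k\quad\text{on }I_k. \tag{19}$$

Thus the lengths of the $I_k$ tend to zero uniformly in $z^0$, and the intervals have a single common point $u^*(z^0)$. Their endpoints are continuous in $z^0$ by the implicit function theorem, so $u^*$ is continuous.

For $u_0=u^*$, the sequence $u_k$ is bounded, and $u_k\le\frac23(u_{k+1}+q_k)$ by (16). Iterating this inequality gives

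$$\gamma q_k\le u_k\le2q_k. \tag{20}$$

Hence $(r_k,w_k)\to0$ and $g(w_k)\asymp q_k$. By (8) and (12), the sequences starting on the graph of $u^*$ have the properties stated in (b). The vectors $\chi$ tend alternately to $a_++a_-$ and $a_+-a_-$.

*Step 3: the stopping test.* In the coordinates $(z,\mu)$, define

$$U=\{\|z\|<\delta,\ |\mu|<\delta/3\},\qquad W=\{(z^0,\,u^*(z^0)+\Delta-t_0):z^0\in\Omega,\ 0<\Delta<\delta^2\}.$$

The set $W$ is open and contained in $U$, and its boundary contains the hypersurface $\Delta=0$. It is bounded away from $\{x=0\}$ by (8).

For a starting point in $W$, let $K$ be the last index with $u^*+\Delta\in I_K$. By (19) and (20),

$$u_k\asymp q_k+2^k\Delta\qquad(k\le K). \tag{21}$$

Since $u_{K+1}>\delta$, (16) gives $u_K\ge(\frac12-o(1))\delta$. It follows that $2^K\Delta\asymp\delta$ and

$$\mu_{K+1}=u_{K+1}-t_{K+1}=(1+o(1))u_K-q_K>\delta/3.$$

So iterate $K+1$ lies outside $U$. On the other hand, $|\mu_k|\le(1+\Gamma)u_k$. By (21) and (13), there is a constant integer $k_0$ such that all iterates with $k\le K-k_0$ lie in $U$.

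Now fix $\delta$ and allow the constants to depend on it. Put $N=\log_2(1/\Delta)$ and $s=\log_2(1/\rho)=2\log_2\omega$. Then $K=N+O(1)$. By (12), (15), (16) and (21), the numbers $|r_k|$ decrease, and

$$|r_{k+1}/r_k|\asymp\rho^k+2^k\Delta\asymp2^{-\min\{sk,\,N-k\}}\qquad(0\le k\le K).$$

The graph of $\min\{sk,N-k\}$ over $[0,N]$ bounds a triangle of area $sN^2/(2(1+s))=N^2/\kappa^2$. Therefore

$$\log_2|r_k|=-N^2/\kappa^2+O(N)\qquad(\max\{0,K-k_0\}\le k\le K).$$

By (8), the starting point belongs to $S(U,\tau)$ if $N\ge\kappa\sqrt T+C$, and does not belong to it if $N\le\kappa\sqrt T-C$. Thus the relevant values of $\Delta$ have measure $\asymp2^{-\kappa\sqrt T}$, uniformly in $z^0\in\Omega$. Fubini's theorem gives (a). □

*Remark 1* The lower bounds persist under Armijo backtracking for $\|\Phi\|^2$, with initial stepsize one and Armijo parameter less than $1/2$. Indeed, by (8) and (12), the ratio of consecutive residuals along the runs used in these bounds is $O(g)$, which can be made as small as we wish.

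When $l=1$, they also persist under the $l_1$-penalty linesearch of [5, Sect. 5], with bounded penalty parameters. In this case, taking $f(0)=0$, the penalty function equals $(1+o(1))r_k^2$ at $x^k$ and $o(r_k^2)$ at $x^{k+1}$. The predicted change is $-(2+o(1))r_k^2$, so the unit step is again accepted.

## 4 Randomly generated problems

So far the problem was fixed and the corank was one. We now show that in high dimension, stopping at a multiplier satisfying SOSC can be the typical outcome for any fixed corank. The model is a variant of the completely degenerate test problems in [5, Sect. 5], with Gaussian constraints and a strongly convex objective:

$$f(x)=\tfrac12\|x\|^2,\qquad F_i(x)=\tfrac12\langle B_ix,x\rangle,\quad i=1,\dots,l.$$

The $B_i$ are independent symmetric matrices. Their entries on and above the diagonal are independent centered Gaussian variables, with variances $2/n$ and $1/n$, respectively. Almost surely, the corank is $l$ and critical multipliers exist.

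**Proposition 2** *Fix $l\ge1$ and $p>0$. Let $x^0$ be a deterministic unit vector, $\lambda^0=0$ and $\tau=n^{-p}$. With probability tending to one as $n\to\infty$, the run is well defined, stops within $\lfloor2p\rfloor+1$ steps, and satisfies $\|H(\lambda^k)-I\|\le n^{-1/3}$ at all its iterates.*

We use two standard facts (see [1, Chaps. 2 and 5] and [12]). First, every moment of $\|B_i\|$ is bounded in $n$. Second, by Voiculescu's theorem, for every fixed word,

$$n^{-1}\mathbf E\operatorname{tr}(B_{i_1}\cdots B_{i_m})\to\langle s_{i_1}\cdots s_{i_m}\mathbf 1,\mathbf 1\rangle.$$

Here $\mathbf 1$ is the unit vector of degree zero in $\bigoplus_{j\ge0}(\mathbf R^l)^{\otimes j}$, and $s_i$ is the sum of the operator $v\mapsto e_i\otimes v$ and its adjoint.

*Proof* We write $O_P$ and $o_P$ for orders in probability. Let $V$ be a fixed word of length $m\ge1$ in the $B_i$. As a function of the matrices, $\langle Vx^0,x^0\rangle$ has a gradient of Frobenius norm at most $m\max_i\|B_i\|^{m-1}$. By the Gaussian Poincaré inequality, its variance is $O(1/n)$. Its mean is $n^{-1}\mathbf E\operatorname{tr}V$ by orthogonal invariance, and this vanishes for odd $m$ by symmetry.

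For fixed $k$, expand $v=B(a_k)\cdots B(a_1)x^0$ into finitely many words. Uniformly over unit vectors $a_1,\dots,a_k,a\in\mathbf R^l$, we obtain

$$F(v)=O_P(n^{-1/2}),\qquad\|B(a)v\|^2\ge1-o_P(1). \tag{22}$$

The first relation holds because only words of odd length occur. For the second, the limit of $\|B(a)v\|^2$ is the squared norm of a vector whose component of highest degree is the unit tensor $a\otimes a_k\otimes\dots\otimes a_1$.

We claim that for each fixed $k$, unless the run has already stopped,

$$\lambda^k=O_P(n^{-1/2}),\qquad x^k=c_k\bigl(B(a_k)\cdots B(a_1)x^0+O_P(n^{-1/2})\bigr),\qquad c_k=O_P(n^{-k/2}),$$

with random unit vectors $a_j$. This is true for $k=0$.

Assume it for $k$, with $x^k\ne0$. Then $H(\lambda^k)=I+O_P(n^{-1/2})$. The dual step in (3) is unchanged when $x^k$ is replaced by $x^k/c_k$. At the latter point, (22) gives $\mathcal G\succeq(1-o_P(1))I$ and $F=O_P(n^{-1/2})$. Hence the step is defined with probability tending to one, and $\eta^k=O_P(n^{-1/2})$. By (3), the claim holds for $k+1$ with $c_{k+1}=-c_k\|\eta^k\|$ and any unit vector $a_{k+1}$ such that $\eta^k=\|\eta^k\|a_{k+1}$.

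For $k=\lfloor2p\rfloor+1$, the residual is $O_P(n^{-k/2})=o_P(\tau)$, which completes the proof. □

## 5 A problem with inequality constraints

The effect also occurs in the test problem `ralph2`, used in [5, Example 6] to illustrate attraction to a critical multiplier:

$$\text{minimize }x_1^2+x_2^2-4x_1x_2\ \text{ subject to }x_1\ge0,\ x_2\ge0,\ x_1x_2\le0.$$

Let $\mu_3$ be the multiplier of the last constraint. Fix $x^0>0$ with $x_1^0\ne x_2^0$, set the other two multipliers to zero, and draw $\mu_3^0$ uniformly from $(2,6)$.

If the bounds are omitted, the substitution $X=(x_1+x_2,\,x_1-x_2)$, $\lambda=(\mu_3-4)/2$ turns the Lagrangian into that of Example 1. In the coordinates of (7), the condition $x>0$ means $r>0$ and $t<0$. If $\Delta<0$, these inequalities hold at every iterate, and $2<\mu_3^k<6$. The Newton iterates are then the unique primal–dual solutions of the strongly convex SQP subproblems with all three inequality constraints. Their dual parts converge to the critical multiplier $(0,0,2)$.

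The proof of Proposition 1 treats each sign of $\Delta$ separately and is unaffected by bounded factors in the residual. Consequently, SQP with unit steps, stopped when the natural residual of the KKT system is at most $\tau$, returns a multiplier in any prescribed neighborhood of $(0,0,4)$ with probability at least $c\,2^{-\sqrt{2T}}$. At that multiplier the Hessian of the Lagrangian is $2I$.

## 6 Concluding remarks

Attraction to critical multipliers is quantitatively weak at finite tolerance. In corank one, a multiplier that satisfies SOSC and lies midway between two critical ones captures a set of runs whose measure decays more slowly than any power of $\tau$. For a quadratic objective and one quadratic constraint, both homogeneous, these midpoints are the only multipliers satisfying SOSC that have this local property.

The upper bounds have a narrower scope than the lower bounds. Theorem 1 concerns quadratic forms and runs that remain near one multiplier. The upper estimate in Theorem 3 concerns the set $W$ and runs that remain in $U$. We have not proved an upper bound on a full neighborhood for general smooth data. The dependence on $\tau$ for a fixed generic problem of corank two or more also remains to be determined.

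## References

1. Anderson, G.W., Guionnet, A., Zeitouni, O.: An Introduction to Random Matrices. Cambridge University Press, Cambridge (2010)
2. Batterson, S., Smillie, J.: The dynamics of Rayleigh quotient iteration. SIAM J. Numer. Anal. **26**, 624–636 (1989)
3. Izmailov, A.F.: On the analytical and numerical stability of critical Lagrange multipliers. Comput. Math. Math. Phys. **45**, 930–946 (2005)
4. Izmailov, A.F., Kurennoy, A.S., Solodov, M.V.: Critical solutions of nonlinear equations: local attraction for Newton-type methods. Math. Program. **167**, 355–379 (2018)
5. Izmailov, A.F., Solodov, M.V.: On attraction of Newton-type iterates to multipliers violating second-order sufficiency conditions. Math. Program. **117**, 271–304 (2009)
6. Izmailov, A.F., Solodov, M.V.: Examples of dual behaviour of Newton-type methods on optimization problems with degenerate constraints. Comput. Optim. Appl. **42**, 231–264 (2009)
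7. Izmailov, A.F., Solodov, M.V.: On attraction of linearly constrained Lagrangian methods and of stabilized and quasi-Newton SQP methods to critical multipliers. Math. Program. **126**, 231–257 (2011)
8. Izmailov, A.F., Solodov, M.V.: Critical Lagrange multipliers: what we currently know about them, how they spoil our lives, and what we can do about it. TOP **23**, 1–26 (2015)
9. Izmailov, A.F., Uskov, E.I.: Attraction of Newton method to critical Lagrange multipliers: fully quadratic case. Math. Program. **152**, 33–73 (2015)
10. Parlett, B.N.: The Symmetric Eigenvalue Problem. SIAM, Philadelphia (1998)
11. Uskov, E.I.: On the attraction of Newton's method to critical Lagrange multipliers (in Russian). Zh. Vychisl. Mat. Mat. Fiz. **53**, 1272–1286 (2013)
12. Voiculescu, D.: Limit laws for random matrices and free products. Invent. Math. **104**, 201–220 (1991)
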